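# Near-Optimal Reconstruction of Bounded-Treewidth Graphs with a Connected Components Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected components (CC) query names a set of vertices of a hidden graph and reveals how the induced subgraph splits into components. Consider graphs with $n$ vertices, $m$ edges, maximum degree $\Delta$, and treewidth $k$. Harviainen and Parviainen reconstructed them with $O(\min\{m/\log m,\Delta^2,k^2\}\cdot\log n)$ CC queries, and asked whether the gap to their lower bounds can be narrowed. We prove the following.

1. A zero-error randomized algorithm reconstructs the graph with $O(\min\{m,\ \Delta^2+\Delta\log n,\ k^2+k\log(2k)\log n\})$ CC queries in expectation. If $k\le\log^{1/3}n$, it needs only $O(k\log n)$.
2. Treewidth $k$ requires $\Omega(k^2+k\log n)$ CC queries. Thus our treewidth bound is optimal for $k\le\log^{1/3}n$ and for $k\ge\log n\log\log n$, and it is always within a factor $O(\log\log n)$ of optimal.
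3. Degeneracy $d$ requires $\Omega(d^2\log(n/d))$ CC queries, so no additive bound of this kind holds for degeneracy.

## 1 Introduction

In **Graph Reconstruction** (GR), an algorithm knows the vertices of a graph and must determine its edges by asking questions of an oracle. The number of questions needed has been studied for independent set queries [1], edge counts [10], distances [6, 13], maximal independent sets [14, 18], and component counts [4]. The problem also arises in learning Markov networks, where conditional independence tests act as separation queries and treewidth is a standard restriction [15].

Harviainen and Parviainen [12] introduced the CC oracle, which returns the components of an induced subgraph. Their main upper bound is $O(\min\{m/\log m,\Delta^2,k^2\}\cdot\log n)$. They also gave an $O(d^2\log^2n)$ bound for degeneracy $d$, and lower bounds $\Omega(m)$, $\Omega(\Delta^2)$, $\Omega(k^2)$, and $\Omega(d^2)$. To our knowledge, these are the best published bounds for this oracle.

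The product $k^2\log n$ comes from a sampling strategy of Konrad et al. [14]. A random set of density about $1/k$ contains a given pair with probability about $1/k^2$, and covering all pairs costs another factor $\log n$. We show that these two costs need not multiply for treewidth or maximum degree, but must multiply for degeneracy.

**Guarantees of the algorithms.** Our algorithms are adaptive and randomized. We first design them for a known bound on the parameter. We call such an algorithm *safe* if, even when the bound is false, it stays within its query budget and either returns the hidden graph or reports failure. Safety later lets us remove both the errors and the knowledge of the parameter.

**Our contributions.** Table 1 lists the upper bounds, which Theorem 11 combines into one algorithm. Table 2 lists the lower bounds. The main results concern treewidth and degeneracy; the bound for $m$ is a short consequence of Black et al. [4]. For $\log^{1/3}n<k<\log n\log\log n$, we leave a gap of at most $O(\log\log n)$.

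*Table 1. Upper bounds.*

| Result | Queries | Previous [12] | Proved optimal for |
|---|---|---|---|
| Corollary 2 | $O(m)$ | $O(m\log n/\log m)$ | all $m$ |
| Theorem 5 | $O(\Delta^2+\Delta\log n)$ | $O(\Delta^2\log n)$ | $\Delta\ge\log n$ |
| Theorem 9 | $O(k^2+k\log(2k)\log n)$ | $O(k^2\log n)$ | $k\ge\log n\log\log n$ |
| Theorem 10 | $O(k\log n)$ if $k\le2\log^{1/3}n$ | $O(k^2\log n)$ | its whole range |

*Table 2. Lower bounds for adaptive randomized algorithms.*

| Result | Queries | Previous [12] |
|---|---|---|
| Theorem 12 | $\Omega(k^2+k\log n)$ | $\Omega(k^2)$ |
| Theorem 14 | $\Omega(d^2\log(n/d))$ | $\Omega(d^2)$ |

As in [12], we first find a sparse supergraph and then prune it. For pruning, we cover an $\ell$-degenerate graph by $O(\ell^2+\ell\log n)$ induced forests. Such covers were studied by Axenovich et al. [2]. The closest bound we know is $O(\ell^3\log\Delta)$, due to Bradshaw, Clow, and Xu [5].

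Finding the supergraph is the harder part. We rank the vertices by the median size of their component in a random induced subgraph. We then take $O(k^2)$ random sets covering all pairs and repeatedly delete the highest-ranked vertex of each component. Most vertices disappear after a constant number of deletions, so the remaining work from many sets can share a query.

The analysis of the ranking uses an approximate site version of a percolation inequality conjectured by Kozma and Nitzan [16]. The bond version has recently been proved; see [9]. We give a direct proof of what we need, by conditioning on clusters in the manner of van den Berg, Häggström, and Kahn [3]. Our potential arguments use the multiplicative reweighting idea of Littlestone [17] and Clarkson [7].

## 2 Notation and Preliminaries

The hidden graph $G=(V,E)$ is simple and undirected. We assume that $m\ge1$, that $n$ exceeds a suitable constant, and that given parameter bounds lie between $1$ and $n$. Logarithms are binary, and $[q]=\{1,\dots,q\}$. *With high probability* means with probability $1-O(1/n)$. A graph is *$\ell$-degenerate* if its vertices can be ordered so that each has at most $\ell$ earlier neighbors. We write $N(\cdot)$ for neighborhoods in $G$.

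> **Graph Reconstruction (GR)**
> **Input:** The set $V$ and an oracle mapping $S\subseteq V$ to the components of $G[S]$.
> **Task:** Determine $E$ with few queries.

For $R\subseteq V$, let $C_R(v)$ be the vertex set of the component of $v$ in $G[R\cup\{v\}]$. It does not depend on whether $v\in R$.

**Treewidth.** A tree decomposition assigns a *bag* $X_\tau\subseteq V$ to each node $\tau$ of a tree. Every edge must lie in a bag, and the nodes whose bags contain any given vertex must form a nonempty subtree. Treewidth at most $k$ means that bags of size at most $k+1$ suffice.

For the analysis, we fix a rooted decomposition of this kind with at most $n$ nodes. Let $\bar G$ be the chordal graph obtained by making every bag a clique. A reversed perfect elimination ordering of $\bar G$ gives the following standard fact.

**Fact 1.** *There is an order $<$ on $V$ such that, for each $v$, the set $S_v$ of earlier $\bar G$-neighbors of $v$ has size at most $k$ and meets every path from $v$ to an earlier vertex.*

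Our algorithms know neither the decomposition nor this order.

**Random sets.** A *$p$-sample* contains each vertex independently with probability $p$. We use two correlation inequalities.

**Fact 2** (Harris [11]). *If $R$ contains its elements independently and $f,g$ are both increasing or both decreasing, then $\mathbb E[f(R)g(R)]\ge\mathbb Ef(R)\,\mathbb Eg(R)$.*

**Fact 3** (negative association [8]). *If $B_1,\dots,B_q$ are the contents of bins into which balls are thrown independently, and $f_1,\dots,f_q$ are nonnegative and increasing, then $\mathbb E\prod_jf_j(B_j)\le\prod_j\mathbb Ef_j(B_j)$.*

We can *estimate* the probability that $C_R(v)$ has a given property, where $R$ is a $p$-sample. Query $t$ independent samples, count those that contain $v$ and have the property, and divide by $pt$. By the Chernoff bound, $t=O(p^{-1}\log(1/\eta))$ gives additive error at most $0.01$ except with probability $\eta\le1/2$. The same queries serve all vertices and all properties fixed beforehand.

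To cover all pairs without losing a logarithm, we use a *random $q$-grid*. Each vertex $v$ draws independent uniform values $\beta(v),\alpha_1(v),\dots,\alpha_q(v)\in[q]$. Set
$$Q_{ij}=\{v:\beta(v)=j\text{ or }\alpha_j(v)=i\},\qquad Q_j(v)=Q_{\alpha_j(v),\,j}.$$
Each vertex lies in fewer than $2q$ of the $q^2$ sets. Any two vertices $u,v$ both lie in $Q_{\beta(u)}(v)$.

**Lemma 1.** *Let $R$ be a $(2/q)$-sample and let $f_1,\dots,f_q$ be nonnegative increasing functions. For fixed $i_1,\dots,i_q$,*
$$\mathbb E\prod_jf_j(Q_{i_j,j})\le\prod_j\mathbb Ef_j(R).$$
*If no $f_j$ depends on the membership of $v$, the same bound holds for $\mathbb E\prod_jf_j(Q_j(v))$.*

*Proof.* Average the $j$th factor over $\alpha_j$. This gives an increasing function of $\beta^{-1}(j)$, so Fact 3 applies. Each $Q_{ij}$ is a sample of rate at most $2/q$, which proves the first claim. For the second, condition on the values drawn by $v$ and apply the first claim to $V\setminus\{v\}$. ∎

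## 3 Algorithms

### 3.1 Bounded Number of Edges

Black et al. [4, Theorem 1.1] give an algorithm that, from an upper bound $m'$ on the number of edges, reconstructs an $n$-vertex graph with $O(m'\log n/\log m')$ component counts in expectation. One CC query removes the dependence on $n$.

**Corollary 2.** *GR can be solved with zero error and $O(m)$ CC queries in expectation.*

*Proof.* Query $V$ and discard the isolated vertices, leaving a set $V'$ of size $n'\le2m$. For $m'=n',2n',4n',\dots$, run the algorithm of [4] on $V'$. Stop it at four times its promised expected cost, which is $O(m')$.

If it returns a graph $G'$ with at most $m'$ edges, query every edge of $G'$. Also check that each $v$ is isolated in the answer to $V'\setminus N_{G'}(v)$. These $O(m')$ queries decide whether $G'=G[V']$. Each attempt with $m'\ge m$ succeeds with probability at least $3/4$, so the expected total is $O(m)$. ∎

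### 3.2 Bounded Maximum Degree

We begin with two lemmas that are also used for treewidth. The first prunes a known supergraph.

**Lemma 3.** *Given an $\ell$-degenerate supergraph $H$ of $G$ on $V$, where $\ell\ge1$, one can determine $G$ with $O(\ell^2+\ell\log n)$ non-adaptive CC queries.*

*Proof.* If $H[S]$ is a forest, an edge of $H[S]$ belongs to $G$ exactly when its ends share a component of $G[S]$. It therefore suffices to cover $E(H)$ by few induced forests.

Order $V$ so that the set $N^-(v)$ of earlier $H$-neighbors of each $v$ has size at most $\ell$. Let $s=\lceil c(\ell+\log n)\rceil$ for a large constant $c$, and create $10\ell s$ *slots*. Each vertex $v$ independently puts each slot in a set $R_v$ with probability $1/(10\ell)$. For $u\in N^-(v)$, let
$$D(v,u)=(N^-(v)\cup N^-(u))\setminus\{u\}.$$
By Chernoff bounds, with high probability all $|R_u|\le2s$ and
$$\Big|R_u\setminus\bigcup_{x\in D(v,u)}R_x\Big|\ge0.7s,\qquad \sum_{y\in N^-(x)\setminus\{u\}}|R_y\cap R_u|\le s.\tag{1}$$
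The first inequality is for all $v$ and $u\in N^-(v)$; its left side is binomial with mean at least $0.8s$. The second is for all $u,x$; given $R_u$, its left side is binomial with mean at most $0.2s$. Fix sets satisfying (1).

Process the vertices in order. For each $u\in N^-(v)$, choose a slot $\sigma(v,u)$ uniformly from
$$A(v,u)=R_u\setminus\bigcup_{x\in D(v,u)}(R_x\cup F_x),\qquad\text{where }F_x=\{\sigma(x,y):y\in N^-(x)\}.$$
The sets $F_x$ used here are already determined. Stop if $|A(v,u)|<s/2$.

Fix $(v,u)$ and consider the choices $\sigma(x,y)$ with $x\in D(v,u)$ made before any stop. At most $2\ell$ of them have $y=u$. Each other choice lands in $R_u$ with conditional probability at most $2|R_y\cap R_u|/s$, and these bounds sum to at most $4\ell$ by (1). The number $Z$ of the latter choices landing in $R_u$ thus satisfies $\mathbb E2^Z\le e^{4\ell}$.

With high probability, $Z\le6\ell+4\log n$ for all $(v,u)$. Then every set $A(v,u)$ encountered has size at least $0.7s-8\ell-4\log n\ge s/2$, so the process never stops. The construction uses no queries and can be repeated until it succeeds.

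For each slot $t$, query the set of all endpoints of pairs with $\sigma(v,u)=t$. A vertex $x$ in this set has $t\in R_x\cup F_x$, so the set avoids $D(v,u)$ for each such pair. Hence every vertex in it has at most one earlier $H$-neighbor in it. The set induces a forest, and every edge of $H$ is covered. ∎

Sets $L(v)\subseteq V\setminus\{v\}$ are *candidate lists* if every edge $uv$ of $G$ has $u\in L(v)$ or $v\in L(u)$.

**Lemma 4.** *Suppose that $G$ has maximum degree or treewidth at most $\kappa$, and that candidate lists of size at most $\Lambda$ are known. A safe algorithm finds $G$ with high probability using $O(\kappa^2\log(2+\Lambda/\kappa)+\kappa\log n)$ CC queries. For $\Lambda=O(\kappa+\log n)$, this is $O(\kappa^2+\kappa\log n)$.*

*Proof.* In the degree case, put $\bar G=G$. In both cases $\bar G$ is $\kappa$-degenerate, and the ends of any non-edge of $\bar G$ are separated in $G$ by at most $\kappa$ other vertices.

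Query independent $1/(2\kappa)$-samples. Delete $u$ from $L(v)$ whenever $u$ and $v$ appear in different components.

Fix $v$ and a set $F\subseteq L(v)$ of $2\kappa$ non-neighbors of $v$ in $\bar G$. Condition on a sample $R$ containing $v$, and let $Y$ count the vertices of $F\cap R$ separated from $v$. Then $\mathbb EY\ge1/2$ and $\mathbb EY^2\le\mathbb E|F\cap R|^2\le2$, so $\Pr(Y>0)\ge1/8$. Each query therefore rules out a member of $F$ with probability at least $1/(16\kappa)$.

There are at most $n\binom{\Lambda}{2\kappa}$ choices of $(v,F)$. After the stated number of queries, with high probability every list retains fewer than $2\kappa$ non-neighbors in $\bar G$. The listed pairs then form a supergraph of $G$ with at most $3\kappa|W|$ edges on every vertex set $W$, so this supergraph is $6\kappa$-degenerate. We check its degeneracy and apply Lemma 3, or report failure. ∎

**Theorem 5.** *Given a bound $\Delta$ on the maximum degree, a safe algorithm solves GR with high probability using $O(\Delta^2+\Delta\log n)$ CC queries.*

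*Proof.* Query all sets of a random $q$-grid with $q=32\Delta$. The sets $L(v)=\bigcup_jC_{Q_j(v)}(v)\setminus\{v\}$ are candidate lists.

At most $(4\Delta)^s$ connected sets of size $s+1$ contain $v$, as one sees by embedding a rooted plane tree with $s$ edges. A $(2/q)$-sample $R$ therefore has $\Pr(|C_R(v)|\ge s+1)\le4^{-s}$, and so $\mathbb E2^{|C_R(v)|-1}\le2$. Lemma 1 gives $\mathbb E2^{|L(v)|}\le2^q$. By Markov's inequality, with high probability all lists have size at most $q+2\log n$. Apply Lemma 4. ∎

### 3.3 Bounded Treewidth

With unbounded degrees, the components of a sample can be large. We will list only selected vertices from each component.

Give every vertex a nonnegative integer *rank* $r(v)$. A vertex $u\in R\setminus\{v\}$ is an *ancestor of $v$ in $R$* if $r(u)>0$ and $G[R\cup\{v\}]$ has a path from $v$ to $u$ whose vertices all have rank at most $r(u)$. Let $a_R(v)$ be the number of ancestors. It is increasing in $R$ and does not depend on whether $v\in R$.

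The next lemma holds in every finite graph. It turns a constant probability of having no ancestor into an exponential tail at a smaller sampling rate.

**Lemma 6.** *Let $R$ contain each vertex $x$ independently with probability $p_x<1$, and suppose that $\Pr(a_R(x)=0)\ge1/2$ for all $x$. If $Q$ contains each $x$ independently with probability $p'_x\le p_x/3$, then $\mathbb E2^{a_Q(v)}\le2$ for all $v$.*

*Proof.* We reveal $C_Q(v)$ one vertex at a time, starting with $O=\{v\}$ and $F=\emptyset$. In each step, take a neighbor $x\notin O\cup F$ of $O$ with smallest rank. Add it to $O$ if $x\in Q$, and to $F$ otherwise. Call $x$ a *record* if its rank is positive and at least every rank in $O$ before this step. Let $z$ count the records added to $O$.

Every ancestor $u$ is counted. Indeed, until $u$ is examined, its witnessing path supplies an unexamined neighbor of $O$ of rank at most $r(u)$. Hence no vertex of larger rank enters $O$ before $u$.

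An *escape* for $(O,F)$ is a path from $O$ to a vertex $u\notin O$ such that

- all vertices after the first lie in $R\setminus(O\cup F)$, and
- $r(u)$ is positive and at least every rank on the path and in $O$.

Let $\phi(O,F)>0$ be the probability, over $R$ alone, that there is no escape. We show that $\Psi=2^z/\phi(O,F)$ is a supermartingale. This proves the lemma, since $\Psi\le2$ initially and $\Psi\ge2^{a_Q(v)}$ at the end.

Consider the step examining $x$. Put $\phi_0=\phi(O,F\cup\{x\})$ and $\phi_1=\phi(O\cup\{x\},F)$. An escape for $(O\cup\{x\},F)$ either is an escape for $(O,F\cup\{x\})$ or exhibits an ancestor of $x$. Fact 2 gives $\phi_1\ge\phi_0/2$.

If $x$ is a record, then $\phi(O,F)=(1-p_x)\phi_0$. The step multiplies $\Psi$ in expectation by
$$(1-p_x)\Big(1-p'_x+2p'_x\frac{\phi_0}{\phi_1}\Big)\le(1-p_x)(1+3p'_x)\le1.$$

Otherwise, adding $x$ does not change the largest rank in $O$. Hence $\phi(O,F)=(1-p_x)\phi_0+p_x\phi_1$, and $\phi_1=(1-\delta)\phi_0$ for some $\delta\in[0,1/2]$. The expected factor is
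$$(1-p_x\delta)\Big(1+\frac{p'_x\delta}{1-\delta}\Big)\le(1-p_x\delta)(1+2p'_x\delta)\le1.\qquad∎$$

From now on, $G$ has treewidth at most $k$. We set $p=1/(100k)$ and let $q$ be the least power of two with $q\ge12000k$.

#### 3.3.1 Ranking the Vertices

For a $p$-sample $R$, estimate $\Pr(|C_R(v)|\ge s)$ for all $v\in V$ and $s\in[n]$, using $O(k\log n)$ queries. Let $\mu(v)$ be the largest $s$ whose estimate is at least $1/2$, or $1$ if there is none. With high probability, every $v$ satisfies
$$\Pr(|C_R(v)|\ge\mu(v))\ge0.49,\qquad\Pr(|C_R(v)|>\mu(v))\le0.51.\tag{2}$$
Assign the distinct ranks $1,\dots,n$ in nondecreasing order of $\mu$.

**Lemma 7.** *If (2) holds, then $\mathbb E2^{a_Q(v)}\le2$ for every $v$, where $Q$ is a $(2/q)$-sample.*

*Proof.* Fix $v$, and let $M=\mu(v)$ and $A=\{u\ne v:\mu(u)\ge M\}$. For $U\subseteq V\setminus\{v\}$, let $f(U)$ be the probability that $C_R(v)$ meets $A$ when $R$ is a $(p/20)$-sample of $U$. All ancestors of $v$ lie in $A$, and $2/q\le p/60$. By Lemma 6, it suffices to prove $f(V\setminus\{v\})\le1/2$. Suppose that this fails.

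*Step 1: two disjoint regions connect $v$ to $A$.* The function $f$ is increasing and satisfies $f(U\cup X)\le f(U)+|X|p/20$. It is also subadditive on disjoint sets with no edge between them.

Take a rooted tree decomposition of $G-v$ of width at most $k$ in which each node has at most two children. Let $Y_\tau$ be the union of the bags in the subtree of $\tau$. Choose a lowest node with $f(Y_\tau)>1/6$, and put
$$U_1=Y_\tau\setminus X_\tau,\qquad U_2=V\setminus(Y_\tau\cup\{v\}).$$
Subadditivity over the children gives $f(U_1)\le1/3$. Since $|X_\tau|p/20\le0.001$, both $f(U_1)$ and $f(U_2)$ are at least $1/6-0.001>0.16$.

Fix $U\in\{U_1,U_2\}$ and let $R$ now be a $p$-sample of $U$. It stochastically dominates the union of twenty independent $(p/20)$-samples, so
$$\Pr(C_R(v)\cap A\ne\emptyset)\ge1-0.84^{20}>0.96.\tag{3}$$

*Step 2: reaching $A$ often gives a large component.* For $u\in A\cap U$, let $E_u$ be the event that $u$ is the first vertex of $C_R(v)\cap A$ in the order $<$ of Fact 1. We claim that
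$$\Pr(E_u\text{ and }|C_R(u)|\ge M)\ge0.45\Pr(E_u).\tag{4}$$

Condition on $u\in R$. Let $A_u=\{a\in A\cap U:a<u\}$, and let $K$ be the union of the components of $G[R]$ that meet $A_u$. Given $K$ with $u\notin K$, the vertices other than $u$ in
$$U_K=U\setminus(K\cup N(K)\cup A_u)$$
are still sampled independently with probability $p$, and $C_R(u)\subseteq U_K$.

For an independent $p$-sample $R'$ of $U_K$, define
$$g(K)=\Pr(|C_{R'}(u)|\ge M),\qquad h(K)=\mathbf 1[K\cap N(v)=\emptyset]\cdot\Pr(C_{R'}(u)\cap N(v)\ne\emptyset).$$
Set both functions to zero when $u\in K$. Then $h(K)=\Pr(E_u\mid K)$. By Fact 2, the event on the left of (4) has probability at least $g(K)h(K)$ given $K$. Both $g$ and $h$ decrease with $K$, and $K$ increases with $R$. A second use of Fact 2 gives $\mathbb E[gh]\ge\mathbb Eg\,\mathbb Eh$.

It remains to bound $\mathbb Eg$, which is the probability that $C_R(u)$ avoids $A_u$ and has size at least $M$. Extend $R$ to a $p$-sample of $V$. If this sample avoids $S_u\cup X_\tau\cup\{v\}$, then the component of $u$ lies in $U$ and avoids $A_u$. By (2), $\mathbb Eg\ge0.49-(2k+2)p\ge0.45$. This proves (4).

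*Step 3: the contradiction.* On the event in (4), $C_R(v)$ contains $C_R(u)$ and the additional vertex $v$. Summing over $u$ and using (3) gives $\Pr(|C_R(v)|>M)>0.43$. The samples of $U_1$ and $U_2$ are independent. For a $p$-sample of $V$, the probability is therefore at least $1-0.57^2>0.51$, contradicting (2). ∎

#### 3.3.2 Sharing Queries

Draw a random $q$-grid, independently of the ranks. For each index $e=(i,j)$, define a hierarchy of *cells*. The cells of level $0$ are the components of $G[Q_e]$. The *leader* of a cell is its highest-ranked vertex. Deleting the leader leaves components that are the *children* of the cell and have the next level.

The leader of a cell containing $v$ is either $v$ or an ancestor of $v$. Thus such a cell has level at most $a_{Q_e}(v)$. Moreover, if $u,v\in Q_e$ are adjacent and $r(u)>r(v)$, they stay in a common cell until $u$ is its leader. The hierarchies therefore yield candidate lists.

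We maintain a family of *open* cells for each $e$, initially those of level $0$, and write $U_e$ for their union. To *split* an open cell is to replace it by its children. Open cells of the same index are always disjoint and have no edges between them. Algorithm 1 splits cells of many indices with two queries.

> **Algorithm 1** (one splitting step)
> **Input:** A rate $\rho$ and weights $w(e,v)\ge0$ for the pairs with $v\in U_e$.
> 1. Activate each index independently with probability $\rho$. Query the union $U$ of the sets $U_e$ with $e$ active.
> 2. In each component $C$, choose an active $e$ maximizing $\sum_{v\in C\cap U_e}w(e,v)$. Select the open cells of $e$ inside $C$.
> 3. Query the union of the selected cells without their leaders, and split these cells.

The selected cells are disjoint and have no edges between them, so the second answer lists exactly their children. Call $(e,v)$ *served* if $v$ lies in a selected cell of $e$. Each vertex belongs to at most one served pair.

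**Lemma 8.** *Suppose that every bag meets $U_e$ for at most $1/(2\rho)$ indices $e$. Then the expected served weight is at least $\rho/2$ times the total weight.*

*Proof.* The nodes whose bags meet a connected set of $\bar G$ form a subtree. Call its highest node the *top* of the set. For a pair $(e,v)$, let $K$ be the component of $v$ in $\bar G[U_e]$, and let $\tau$ be its top. Call the pair *free* if $e$ is active and no other active index $e'$ has $U_{e'}\cap X_\tau\ne\emptyset$. This has probability at least $\rho/2$.

If the pair is free, then $U\cap X_\tau\subseteq K$, because $X_\tau$ is a clique of $\bar G$. The parent bag of $\tau$, if there is one, avoids $K$. So no vertex of $U$ lies in both bags, and $\tau$ is also the top of the component of $v$ in $\bar G[U]$.

Consequently, all free pairs in one component of $G[U]$ have the same node $\tau$, and hence the same index. Line 2 serves at least their total weight. Sum over the components and take expectations. ∎

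The full algorithm raises the activation rate as the open cells become sparser. For $\ell\in\{2q,q,\dots,2,1\}$, put
$$t_\ell=\Big\lceil\log\frac{8q}{\ell}+\frac{4\log n}{\ell}\Big\rceil.$$
During phase $\ell$, let $z(e,v)=2^{t_\ell-s}$ if $v$ lies in an open cell of $e$ of level $s<t_\ell$. Let $z(e,v)=0$ otherwise. With $J$ ranging over sets of indices, define
$$\Phi=\sum_{v}\sum_{|J|=\ell}\prod_{e\in J}z(e,v),\qquad w(e,v)=\sum_{|J|=\ell,\ J\ni e}\ \prod_{e'\in J}z(e',v).\tag{5}$$
These quantities depend only on what the algorithm has already learned.

> **Algorithm 2** (GR for treewidth at most $k$)
> 1. Compute the ranks of Section 3.3.1.
> 2. Draw a random $q$-grid and query all its sets.
> 3. For $\ell=q,q/2,\dots,1$, run Algorithm 1 exactly $96q\ell t_\ell$ times, with $\rho=1/(8q\ell)$ and the current weights (5).
> 4. If an open cell remains, report failure.
> 5. Let $L(v)$ contain the leaders, other than $v$, of the cells containing $v$ in $Q_1(v),\dots,Q_q(v)$. If a list is longer than $q+2\log n$, report failure. Otherwise apply Lemma 4.

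**Theorem 9.** *Given a bound $k$ on the treewidth, Algorithm 2 is safe and solves GR with high probability using $O(k^2+k\log(2k)\log n)$ CC queries.*

*Proof.* If no open cell remains, the sets in line 5 are candidate lists, because the grid covers all pairs. Hence the algorithm is safe. Lines 1, 2, and 5 use $O(k^2+k\log n)$ queries. Line 3 uses
$$O\Big(q\sum_\ell\Big(\ell\log\frac{8q}\ell+\log n\Big)\Big)=O(q^2+q\log q\log n).$$

Assume (2). Lemmas 1 and 7 give $\mathbb E2^{\sum_ja_{Q_j(v)}(v)}\le2^q$. So with high probability no list is too long. It remains to show that all cells get split.

*Few indices have deep cells at any bag.* With high probability, the grid has the following property.

**(D)** For every bag $X$, every $i$, and every $\ell$, fewer than $\ell$ values of $j$ have a vertex $x\in X\cap Q_{ij}$ with $a_{Q_{ij}}(x)\ge t_\ell$.

For a single $j$, the event in question is increasing. For a $(2/q)$-sample, Lemma 7 bounds its probability by $(k+1)(2/q)\cdot2^{1-t_\ell}\le2^{-t_\ell}$. By Lemma 1, it occurs for $\ell$ values of $j$ with probability at most $\binom q\ell2^{-\ell t_\ell}\le2^{-\ell}n^{-4}$. There are at most $n$ bags and $q=O(n)$ values of $i$, so a union bound proves (D). Fix such a grid.

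*The invariant.* Consider the statement

**(P$_\ell$)** Each vertex lies in an open cell of level less than $t_\ell$ for fewer than $\ell$ indices.

Statement (P$_{2q}$) holds initially, and splitting preserves each (P$_\ell$). Suppose that (P$_{2\ell}$) holds when phase $\ell$ starts. Throughout this phase, a bag meets open cells of level less than $t_{2\ell}$ for at most $2\ell(k+1)$ indices. By (D), it meets other open cells for at most $2\ell q$ indices. The total is at most $4q\ell=1/(2\rho)$, so Lemma 8 applies.

The weights in (5) sum to $\ell\Phi$. Serving $(e,v)$ reduces $z(e,v)$ by at least half, and each vertex is served at most once per step. Thus $\Phi$ drops by at least half of the served weight. Given the current state, its next value satisfies
$$\mathbb E\Phi'\le\Big(1-\frac{\rho\ell}4\Big)\Phi=\Big(1-\frac1{32q}\Big)\Phi.$$
At the start of the phase,
$$\Phi\le n\binom{2q}\ell2^{\ell t_\ell}\le n\,2^{2\ell t_\ell}\le n^{-3}2^{3\ell t_\ell}.$$
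After $96q\ell t_\ell$ steps, we therefore have $\mathbb E\Phi\le n^{-3}$. The potential is a nonnegative integer, and it vanishes exactly when (P$_\ell$) holds.

With high probability, all phases succeed and (P$_1$) holds. By (D) with $\ell=1$, no cell has level $t_1$ or more. Hence no open cell remains. ∎

#### 3.3.3 Small $k$

For small $k$, Lemma 4 tolerates much longer lists. This lets us avoid the phases of Algorithm 2, and with them the factor $\log(2k)$.

**Theorem 10.** *Given a bound $k\le2\log^{1/3}n$ on the treewidth, a safe algorithm solves GR with high probability using $O(k\log n)$ CC queries.*

*Proof.* Let $b=80\lceil\log^{2/3}n\rceil$, $M=2^b$, and $T=\lceil32\log n/b\rceil$. For $W\subseteq V$ and a $p$-sample $R$, write
$$\theta_W(v)=\Pr(|C_R(v)\cap W|\ge M).$$
By Fact 1, the vertices $v\in R$ with $S_v\cap R=\emptyset$ lie in distinct components of $G[R]$. At most $|R\cap W|/M$ of them have $|C_R(v)\cap W|\ge M$. Taking expectations and using $kp=0.01$, we get
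$$|\{v:\theta_W(v)\ge0.09\}|\le13|W|/M.\tag{6}$$

*Step 1: finding target sets.* Give every vertex a height $h(v)$, initially $0$, and let $W_s=\{u:h(u)\ge s\}$. Perform $T$ rounds. In each round, use $O(kb)$ fresh queries to estimate every $\theta_{W_{h(v)}}(v)$, each with failure probability $1/M$. Then simultaneously increase by one the heights of all vertices whose estimate is at least $0.1$. Let $\mathcal W$ be the family of the $O(T^2)$ sets $W_s$ used in these rounds.

By (6), a round promotes at most $14|W_s|/M$ vertices of height $s$ in expectation. It therefore increases $\Gamma=\sum_vM^{h(v)}$ by at most $14\sum_s|W_s|M^s\le28\Gamma$ in expectation. With high probability, $\Gamma\le n^22^{5T}$ at the end. Every vertex is then promoted at most $(2\log n+5T)/b\le T/8$ times.

The estimate for a given vertex fails in $T/8$ or more rounds with probability at most $2^TM^{-T/8}\le n^{-2}$. So with high probability, each $v$ has $\theta_{W_{h(v)}}(v)\ge0.11$ in at most $T/4$ rounds. Any two vertices share a round in which neither does. Taking the larger of their heights in that round shows that
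$$\text{for all }u,v,\text{ some }W\in\mathcal W\text{ meets }\{u,v\}\text{ and has }\theta_W(u),\theta_W(v)<0.11.\tag{7}$$

*Step 2: building the lists.* With $O(k\log n)$ fresh queries, estimate $\theta_W(v)$ for all $W\in\mathcal W$ and all $v$. Let $V_W$ contain the vertices whose estimate is at most $0.12$. With high probability, $V_W$ includes every vertex with $\theta_W<0.11$ and none with $\theta_W>0.13$.

Check that every pair of vertices meets some $W\in\mathcal W$ and lies in the corresponding $V_W$. Report failure otherwise. By (7), the check passes with high probability.

Draw a random $q$-grid and query $Q_{ij}\cap V_W$ for all $i,j,W$. For each vertex $v$ in such a query, add to $L(v)$ the other vertices of $W$ in its component. The check guarantees that these are candidate lists.

*Step 3: bounding the lists.* Fix $W$. Give the vertices of $G[V_W]$ rank $0$ and probability $p$. For the analysis only, attach to each vertex of $W\cap V_W$ a new leaf of rank $1$ and probability $1/(4M)$.

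An original vertex has an ancestor with probability at most $0.13+1/4<1/2$. The same bound holds for a new leaf, since its ancestors are also ancestors of its neighbor. Apply Lemma 6 and average over the new leaves. For $v\in V_W$ and a $(2/q)$-sample $Q$ of $V_W$, this gives
$$\mathbb E\Big(1+\frac1{12M}\Big)^{|C_Q(v)\cap W|}\le2.$$
Hence with high probability every queried component contains $O(M\log n)$ vertices of its set $W$. All lists then have size at most some fixed $\Lambda=O(T^2q^2M\log n)$, and $\log\Lambda=O(b)$. We check this bound and apply Lemma 4.

The total number of queries is
$$O(kbT+k\log n+k^2T^2+k^2b)=O(k\log n+k^2\log^{2/3}n)=O(k\log n).\qquad∎$$

#### 3.3.4 Unknown Parameters

Doubling and interleaving, as in [12, 14], now give the combined result.

**Theorem 11.** *There is a zero-error randomized algorithm that, given only $V$, solves GR with*
$$O\big(\min\{m,\ \Delta^2+\Delta\log n,\ k^2+k\log(2k)\log n\}\big)$$
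*CC queries in expectation. If $k\le\log^{1/3}n$, the expectation is also $O(k\log n)$.*

*Proof.* Try the treewidth bounds $\kappa=1,2,4,\dots$ until a run succeeds. Use Theorem 10 while it applies and Theorem 9 afterwards. Once $\kappa\ge n$, query all pairs instead. By safety, the output is always correct.

Up to the first guess that is at least $k$, the budgets sum geometrically to the claimed treewidth bound. For some constant $c$, the $j$th later guess is reached with probability at most $(c/n)^j$, and it costs $O(4^jk^2\log n)$. These guesses contribute $O(k^2\log n/n)=O(k\log n)$ in expectation.

The same argument applies to Theorem 5. Interleave the queries of these two algorithms and that of Corollary 2, and stop when one of them finishes. ∎

## 4 Lower Bounds

In this section, algorithms may be adaptive and randomized, and must succeed with probability greater than $1/2$. By Yao's principle, it suffices to consider deterministic algorithms on a random input. By Markov's inequality, the bounds also apply to the expected cost of zero-error algorithms.

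**Theorem 12.** *For $1\le k\le n/2$, GR on graphs of treewidth at most $k$ requires $\Omega(k^2+k\log n)$ CC queries.*

*Proof.* Choose a uniformly random set $K$ of $k$ vertices, and let the edges be all pairs meeting $K$. This graph has treewidth $k$. A query returns one component if it meets $K$, and singletons otherwise. Since each query has at most two possible answers, at least $\log\binom nk-1\ge k\log(n/k)-1$ queries are needed.

The construction of [12] takes two fixed cliques of size $\lceil k/2\rceil$ with arbitrary edges between them. It also allows only two answers per query, and gives the bound $\Omega(k^2)$. Finally, $k\log n\le k\log(n/k)+k^2$. ∎

Theorems 11 and 12 together determine the complexity for treewidth almost exactly.

**Corollary 13.** *Let $1\le k\le n/2$. The randomized query complexity of GR for treewidth at most $k$ is $\Theta(k\log n)$ if $k\le\log^{1/3}n$, and $\Theta(k^2)$ if $k\ge\log n\log\log n$. For every $k$, it is within a factor $O(\min\{\log(2k),\log\log n\})$ of $k^2+k\log n$.*

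For degeneracy, we hide the neighborhoods of the vertices of a clique, as Michel and Scott [18] do for maximal independent set queries. A CC answer could reveal many bits about one such clique. We therefore use many cliques with a common set of potential neighbors, and show that a typical clique receives only $O(1)$ bits per query.

**Theorem 14.** *For $1\le d\le n/2$, GR on graphs of degeneracy at most $d$ requires $\Omega(d^2\log(n/d))$ CC queries.*

*Proof.* Degeneracy is at most treewidth, so Theorem 12 covers the cases where $d<7$ or $n/d$ is bounded by a constant. Otherwise, let $s=\lfloor d/7\rfloor$ and let $D$ be the largest integer with $s(D+D^4)\le n$. Then $\log D=\Omega(\log(n/d))$.

*The distribution.* Take disjoint cliques $A_1,\dots,A_{D^4}$ and $B_1,\dots,B_D$, each of size $s$. Leave all other vertices isolated. Write $B_c=\{b_{c,1},\dots,b_{c,s}\}$ and $B=\bigcup_cB_c$. Call $F\subseteq B$ *admissible* if $|F|\le6s$ and, for each $j\in[s]$, it contains some $b_{c,j}$.

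Independently for each $a\in\bigcup_iA_i$, choose an admissible set $F_a$ with probability proportional to $D^{-|F_a|}$, and join $a$ to it. Every such $a$ has degree less than $7s$, and deleting these vertices leaves cliques of size at most $s$. So the degeneracy is at most $d$.

There are $D^s$ admissible sets of size $s$, so the normalizing sum is at least $1$. Each admissible $F$ thus has probability at most $D^{-|F|}\le D^{-s}$. Call $i$ *full* if some $a\in A_i$ has $|F_a|=6s$. This has probability at most
$$s\binom{sD}{6s}D^{-6s}\le s(e/6)^{6s}<0.01.$$

*Exceptional indices.* Fix a deterministic algorithm making $T$ queries, and let $S$ be its $t$th query. Call a pair of vertices *possible* if no earlier answer placed them in different components. All edges are possible. Let $P_i$ be the set of $b\in B\cap S$ such that $ab$ is possible for some $a\in A_i\cap S$. For this query, call $i$

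- *pivotal* if $A_i\cap S$ has neighbors in at least two components of $G[S\setminus A_i]$;
- *exceptional* if $A_i\cap S$ has a neighbor in $B\cap S$, and $P_i$ meets at least two components of $G[S\setminus A_i]$.

At most $D-1$ indices are pivotal. To see this, add the sets $A_i\cap S$ one at a time to $G[B\cap S]$. There are initially at most $D$ components, and each pivotal index merges two components that meet $B$.

Now suppose that $i$ is exceptional in $G$, but neither pivotal nor full. Then $A_i\cap S$ has neighbors in exactly one component of $G[S\setminus A_i]$. Choose a possible pair $ab$ with $a\in A_i\cap S$ and with $b\in B_c\cap S$ in another component. Let $G'=G+ab$.

The graph $G'$ has probability $\Pr(G)/D$. Since $ab$ is possible, $G'$ gives the same first $t-1$ answers, and hence the same query $S$. In $G'$, the index $i$ is pivotal, and $ab$ is the only edge between $A_i\cap S$ and $B_c\cap S$. So $(G',i,c)$ determines $G$.

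Summing over these triples, the expected number of such indices is at most $D\cdot D\cdot(D-1)$. Including the pivotal ones, each query has at most $D^3$ exceptional indices that are not full, in expectation.

Let $Y_i$ count the queries for which $i$ is exceptional. By averaging over the $D^4$ indices, some fixed $i$ satisfies $\mathbb E\big[Y_i\cdot\mathbf 1[i\text{ is not full}]\big]\le T/D$. Therefore $DY_i\le10T$ except with probability at most $0.11$.

*Encoding the answers.* Condition on all sets $F_a$ with $a\notin A_i$. The previous answers then determine $S$, $P_i$, and the components of $G[S\setminus A_i]$. Two bits specify which of three cases occurs:

1. $A_i\cap S$ has no neighbor in $B\cap S$. The answer is determined.
2. It has such a neighbor, and $i$ is not exceptional. Then $A_i\cap S$ joins the unique component meeting $P_i$, and the answer is determined.
3. The index $i$ is exceptional. Then $D$ further bits, listing the sets $B_c\cap S$ adjacent to $A_i\cap S$, determine the answer.

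Runs with $DY_i\le10T$ are thus described by at most $12T$ bits and have at most $2^{12T}$ different outputs. Each output equals $G$ with conditional probability at most $D^{-s^2}$. The success probability is therefore at most $0.11+2^{12T}D^{-s^2}$. For this to exceed $1/2$, we need $12T\ge s^2\log D-2$. ∎

## 5 Conclusions

Up to a factor $O(\log\log n)$, reconstructing graphs of treewidth $k$ takes $k^2+k\log n$ CC queries. The bound is tight up to constants both for small and for large $k$. Degeneracy behaves differently: its quadratic and logarithmic costs multiply.

The main remaining question is whether $O(k^2+k\log n)$ queries also suffice for $\log^{1/3}n<k<\log n\log\log n$. Every step of Algorithm 2 meets this bound except line 3, where each of $O(\log(2k))$ phases pays $O(k\log n)$. We also do not know whether deterministic algorithms can achieve comparable bounds for treewidth.
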